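# Termination Bounds for the Gale-Shapley Algorithm with Irrational Data and Polymatroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean, Goemans and Immorlica proved that the Gale-Shapley algorithm for the stable allocation problem stops after finitely many proposals even on irrational input. Their theorem allows one quota per agent and gives no bound on the number of steps. We extend it and make it quantitative. We first show that the algorithm stops, in every proposal order, whenever both sides use persistent, size-monotone choice functions that are piecewise linear with integer slopes. This includes ranked lists subject to real-valued polymatroid constraints. We then count rounds, in each of which every outstanding proposal is attended to. For quotas and for polymatroids we give an explicit bound that holds for every real input. We also give a polynomial smoothed bound for the original problem: if the $|E|$ edges have capacity at most 1 and the job sizes are independent with densities at most $\phi\ge1$, then more than $t$ rounds are needed with probability $O(\phi|E|\log|E|/t)$. The same holds for polymatroids on both sides under a random modular perturbation. The smoothed bound is tight up to the logarithm. It fails for unrestricted proposal orders, which on some perturbed instances take exponential time with high probability.

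## 1 Introduction

The Gale-Shapley (GS) algorithm [10] repeats a single step: an agent makes an offer, and the recipient keeps the best of what it has been offered. In the stable allocation problem of Baïou and Balinski [2], the offers are divisible. Each of $n$ jobs has a size $p_i$, each machine has a capacity $c_j$, and each edge $e\in E$ between a job and a machine has a capacity $u_e$. A job offers its unassigned load to the best machine still available to it. An overloaded machine rejects load from the bottom of its preference list.

With real data these offers can be arbitrarily small, and termination is not obvious. Dean, Goemans and Immorlica [5] proved that the algorithm always terminates, and they also exhibited inputs on which it takes exponential time. They remarked that it is often fast in practice. Later work produced different algorithms that are fast in the worst case, both for this problem [6] and for its extension to polymatroid constraints, due to Iwata and Yokoi [13]. For the GS algorithm itself in richer models, pseudo-polynomial bounds are known when quantities are integral [8]. For divisible quantities, Alkan and Gale [1] proved convergence in the limit under general choice functions; see [4, 11] for recent variants. We know of no earlier proof of finite termination for real polymatroids, and of no smoothed analysis of the algorithm.

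Our first result (Theorem 4) is that the algorithm terminates in every proposal order as long as the choice functions, in the sense of Alkan and Gale, are piecewise linear with integer slopes. The constant terms may be arbitrary reals. This contains the theorem of [5] and covers the whole model of [13]. Once slopes of $1/2$ are allowed, termination can fail.

The remaining results count *rounds*. A round is a stretch of the algorithm in which every proposal that was outstanding at its start is attended to. For the original problem, Theorem 5 shows that every real input needs at most
$$\frac1\delta\sum_e u_e+O(n|E|)$$
rounds. Here $\delta$ is the least positive combination of the input numbers with coefficients in $\{0,\pm1\}$. A similar bound holds for polymatroids.

For random job sizes $\delta$ is exponentially small, so this bound does not explain good behavior in practice. Theorem 6 does. Let an adversary choose the preferences, the machine capacities, and edge capacities that are at most 1. Let the job sizes be independent with densities at most $\phi\ge1$. Then
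$$\Pr[\text{more than } t \text{ rounds are needed}]=O\!\left(\frac{\phi\,|E|\log|E|}{t}\right).$$
In particular, the algorithm of [5] with jobs taken in round-robin order stops after $O(n\phi|E|\log|E|)$ proposals with probability $0.99$. The tail bound also holds for polymatroids on both sides when a random modular function is added to the jobs' rank function. Theorem 7 shows that the bound is tight up to the logarithm and that some restriction on the proposal order is necessary. These results explain the behavior of the unmodified algorithm; they do not improve the worst-case running times of [6, 13].

Several ingredients come from earlier work. Viewing deferred acceptance as a monotone iteration is standard [9, 12]. Our labelings adapt the edge labels of [5]. Karzanov [14] proved that a preflow algorithm for stable flows is finite by showing that its smallest excess cannot shrink between combinatorial events, and our proof of Theorem 1 follows the same principle. We use the bounded-density form [3] of smoothed analysis [18], which Loff and Skomra [16] have applied to value iteration for mean-payoff games. Sandholtz and Tai [17] show that stable allocations can jump when the quotas change, although generically they do not. Our smoothed analysis bounds the average effect of such jumps.

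Section 2 proves three theorems about monotone iterations. Section 3 defines the problem and the algorithm, applies those theorems, and ends with the lower bounds.

## 2 Monotone Iteration with Irrational Data

We write $|z|$ for the $\ell_1$ norm, $z(Z)=\sum_{k\in Z}z_k$, $\mathbf 1_k$ for a unit vector and $\mathbf 1$ for the all-ones vector. Inequalities, $\wedge$ and $\vee$ are coordinatewise, and $[z,z']$ is the box between $z$ and $z'$. *Monotone* means order-preserving, and *nonexpansive* refers to the $\ell_1$ norm. The domain of every map is $\mathbf R^d$ or a closed box with nonempty interior.

**Definition 1.** *A continuous map has* integer slopes *if at every point it agrees with one of finitely many affine maps $z\mapsto Az+h$, called its* pieces, *where $A$ is an integer matrix and $h$ is a real vector.*

**Observation 1.** *Let $G$ be monotone with integer slopes. After deleting unnecessary pieces, every $A$ is nonnegative. If $G$ is also nonexpansive, every column of every $A$ is zero or a unit vector. If $G$ is affine on a box, it agrees with a single piece on that box.*

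To see this, keep only the pieces that agree with $G$ on some open set. They account for a dense set of points, and so by continuity for all points. Their matrices inherit monotonicity and nonexpansiveness from $G$. For the last claim, some piece agrees with $G$ on a relatively open subset of the box, and hence on all of it. We always assume that this deletion has been made.

**Theorem 1.** *Let $G$ be a monotone map with integer slopes from a bounded box $Q\subset\mathbf R^d$ to $\mathbf R^d$. Let $z^0\le z^1\le\cdots$ be points of $Q$ with $z^{t+1}_k\in\{z^t_k,\,G_k(z^t)\}$ for all $t$ and $k$. Then the sequence is eventually constant.*

*Proof.* Let $z^*$ be the limit and let $g^t=z^*-z^t$. Let $I$ be the set of coordinates $k$ with $g^t_k>0$ for all $t$, and suppose that $I\ne\emptyset$. For each $t$ choose a piece that agrees with $G$ at $z^t$. After dropping an initial segment, $g^t$ vanishes outside $I$ and every chosen piece is chosen infinitely often. By continuity these pieces agree with $G$ at $z^*$.

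Each $k\in I$ changes infinitely often, so $G_k(z^*)=z^*_k$. If $k\in I$ changes at time $t$ and $A$ is the chosen matrix, then
$$0<g^{t+1}_k=G_k(z^*)-G_k(z^t)=\sum_{l\in I}A_{kl}\,g^t_l .$$
The coefficients are nonnegative integers, so $g^{t+1}_k\ge\min_{l\in I}g^t_l$. Thus the positive number $\min_{l\in I}g^t_l$ never decreases, which contradicts $g^t\to0$. $\square$

We now count steps. For the rest of this section, $F:\mathbf R^d\to\mathbf R^d$ is monotone and nonexpansive, has integer slopes, and satisfies $0\le F\le v$. Put $U=|v|>0$. Given $w\in\mathbf R^d$, consider the iteration
$$z^0=w,\qquad z^{t+1}=w+F(z^t).\tag{1}$$
Let $\ell_t=|z^{t+1}-z^t|$, and let $T$ be the first $t$ with $\ell_t=0$. The following facts are immediate by induction and continuity.

**Observation 2.** *The sequence (1) increases to a solution $z^*(w)$ of $z=w+F(z)$. This solution is monotone in $w$ and lies below every $z$ with $z\ge w+F(z)$. The numbers $\ell_t$ are nonincreasing and sum to at most $U$.*

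**Definition 2.** *A* labeling of height $B$ *for a monotone map $G$ is a monotone function $\lambda$ from its domain to $\{0,\dots,B\}$ such that $G$ is affine on $[z,z']$ whenever $z\le z'$ and $\lambda(z)=\lambda(z')$.*

If $\lambda_1,\lambda_2$ are labelings for $G_1,G_2$, then $\lambda_1+\lambda_2\circ G_1$ is a labeling for $G_2\circ G_1$. So under composition heights add, while numbers of pieces multiply.

**Lemma 1.** *Suppose that the piece $Az+h$ agrees with $F$ at $z^t,\dots,z^{t+d}$ and that $\ell_{t+d}>0$. Then there is a set $Z$ of coordinates such that $\ell_j\ge w(Z)+h(Z)>0$ for every $j$ for which this piece agrees with $F$ at $z^j$. In particular, if $F$ is affine on $[z^t,z^*(w)]$, then $T\le t+d$.*

*Proof.* Call $l$ the successor of $k$ if $A\mathbf 1_k=\mathbf 1_l$. Let $Z$ consist of the coordinates whose chain of successors never ends, that is, those with $A^d\mathbf 1_k\neq0$. A coordinate lies in $Z$ exactly when it has a successor in $Z$, so $(Az)(Z)=z(Z)$ for every $z$. Whenever the piece agrees with $F$ at $z^j$, we therefore have
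$$(z^{j+1}-z^j)(Z)=w(Z)+h(Z).$$
Now $A^d(z^{t+1}-z^t)=z^{t+d+1}-z^{t+d}\ne0$. Hence the nonnegative vector $z^{t+1}-z^t$ is positive somewhere in $Z$, and $w(Z)+h(Z)>0$.

If $F$ is affine on $[z^t,z^*(w)]$, then one piece serves for all $j\ge t$. Since $\ell_j\to0$, we must have $\ell_{t+d}=0$. $\square$

**Theorem 2.** *Suppose that $F$ has a labeling of height $B$. Let $\delta>0$ be a lower bound on all positive numbers of the form $w(Z)+h(Z)$, where $Az+h$ is a piece of $F$ and $Z$ is a set of coordinates. Then $T\le U/\delta+(B+1)d$.*

*Proof.* The first time $t_0$ with $\ell_{t_0}<\delta$ satisfies $t_0\le U/\delta$. Among the points $z^{t_0+jd}$ with $0\le j\le B+1$, two consecutive ones, say $z^t$ and $z^{t+d}$, have the same label. One piece agrees with $F$ between them. Since $\ell_{t+d}<\delta$, Lemma 1 gives $\ell_{t+d}=0$. $\square$

**Theorem 3.** *Let the coordinates of $w$ be independent with densities at most $\phi$, and put $M=d+\phi U$. Let $K=d(B+1)$ if $F$ has a labeling of height $B$, or let $K=2d^2N^2$ if $F$ has at most $N$ pieces. Then for all $t>0$,*
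$$\Pr[T>t]\le\bigl(8\lceil\log_2K\rceil+4\bigr)\frac Mt .$$

The proof has two parts. We show that halving the step length takes $O(M)$ steps in expectation, and that once the steps are short enough $F$ is probably affine on what remains. Both parts use the following fact.

**Observation 3.** *If $\psi:\mathbf R\to[0,V]$ is nondecreasing, $X$ has density at most $\phi$, and $s>0$, then*
$$\mathbf E[\psi(X)-\psi(X-s)]\le\phi\int\bigl(\psi(x)-\psi(x-s)\bigr)\,dx\le\phi Vs .$$

For $s>0$ let $\tau(s)$ be the first $t$ with $\ell_t\le s$. Note that $\tau(s)\le U/s$.

**Lemma 2.** $\mathbf E[\tau(s/2)-\tau(s)]\le2M$ *for every $s>0$.*

*Proof.* Let $z=z^{\tau(s)}$ and fix a coordinate $k$. Continue the iteration from $z$ with coordinate $k$ frozen. This bounded increasing sequence has a limit $\hat z\ge z$, with $\hat z_k=z_k$ and $\hat z_l=w_l+F_l(\hat z)$ for $l\ne k$. Since $F$ is monotone and nonexpansive,
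$$\sum_l\bigl(w_l+F_l(\hat z)-\hat z_l\bigr)\le\sum_l\bigl(w_l+F_l(z)-z_l\bigr)\le s .$$
Only the $k$th term on the left can be nonzero. Hence $\hat z\ge(w-s\mathbf 1_k)+F(\hat z)$, and Observation 2 gives $z_k=\hat z_k\ge z^*_k(w-s\mathbf 1_k)$.

Let $\psi=F\circ z^*$. This map is monotone and takes values in $[0,v]$. We obtain
$$z^*_k(w)-z_k\le s+\psi_k(w)-\psi_k(w-s\mathbf 1_k).$$
Condition on all coordinates except $w_k$ and apply Observation 3. The right side has expectation at most $s+\phi v_ks$. Summing over $k$ gives $\mathbf E|z^*(w)-z|\le Ms$. Each step from time $\tau(s)$ until time $\tau(s/2)$ covers more than $s/2$ of this distance. $\square$

**Lemma 3.** *For every $s>0$, the map $F$ is affine on $[z^*(w-s\mathbf 1),z^*(w)]$ with probability at least $1-K\phi s$.*

*Proof.* Suppose first that $\lambda$ is a labeling of height $B$. Pass from $w$ to $w-s\mathbf 1$ one coordinate at a time, applying Observation 3 to $\lambda\circ z^*$ at each stage. The nonnegative integer $\lambda(z^*(w))-\lambda(z^*(w-s\mathbf 1))$ then has expectation at most $d\phi Bs$. When it is zero, $F$ is affine on the box.

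Now suppose that $F$ has at most $N$ distinct pieces $f_\alpha(z)=A_\alpha z+h_\alpha$. Call $\alpha$ *regular* if $I-A_\alpha$ is invertible, and in that case put $z_\alpha(w)=(I-A_\alpha)^{-1}(w+h_\alpha)$. The successor relation of a regular piece has no cycle, so $(I-A_\alpha)^{-1}=\sum_{j<d}A_\alpha^j$. This is a nonnegative integer matrix with column sums at most $d$. Hence every point of the box
$$Q_\alpha=[z_\alpha(w-s\mathbf 1),\,z_\alpha(w)]$$
is within distance $d^2s$ of $z_\alpha(w)$.

For each regular $\alpha$ and each $\beta$ with $A_\beta\ne A_\alpha$, choose a row in which the two matrices differ. Let $q_{\alpha\beta}$ be that coordinate of $f_\alpha-f_\beta$. Its linear coefficients lie in $\{0,\pm1\}$. The function $w\mapsto q_{\alpha\beta}(z_\alpha(w))$ is affine with a nonzero integer gradient, so its absolute value is at most $d^2s$ with probability at most $2\phi d^2s$. Thus, with probability at least $1-2d^2N^2\phi s$, no $q_{\alpha\beta}$ vanishes anywhere on the corresponding $Q_\alpha$. Distinct pieces with equal matrices never agree. So on this event each regular $f_\alpha$ differs from every other piece at every point of $Q_\alpha$.

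Let $f_\alpha$ agree with $F$ at $z^*(w-s\mathbf 1)$. Almost surely $\alpha$ is regular, since otherwise $w$ lies in one of finitely many proper affine subspaces. Then $z^*(w-s\mathbf 1)=z_\alpha(w-s\mathbf 1)$. On the event above, $Q_\alpha$ is the disjoint union of the closed set where $F=f_\alpha$ and the closed set where $F$ agrees with another piece. Since $Q_\alpha$ is connected, $F=f_\alpha$ on all of it. Therefore $z_\alpha(w)$ solves $z=w+F(z)$, so $z^*(w)\le z_\alpha(w)$, and the box in the lemma lies inside $Q_\alpha$. $\square$

*Proof of Theorem 3.* We may assume that $t\ge2d$, since otherwise the bound exceeds 1. Put $L=\lceil\log_2K\rceil$, $s_0=4U/t$ and $s_1=2^{-L}s_0$. We always have $\tau(s_0)\le t/4$. By Lemma 2 and Markov's inequality, $\tau(s_1)-\tau(s_0)\le t/4$ except with probability $8LM/t$. By Lemma 3, $F$ is affine on $[z^*(w-s_1\mathbf 1),z^*(w)]$ except with probability $K\phi s_1\le4M/t$.

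The point $z=z^{\tau(s_1)}$ satisfies $z\ge w-s_1\mathbf 1+F(z)$, so it lies in that box. Outside the two exceptional events, Lemma 1 gives $T\le t/2+d\le t$. $\square$

## 3 The GS Algorithm with Choice Functions

We now describe the algorithm in a form that covers both quotas and polymatroids, and apply the theorems of Section 2.

### 3.1 The Stable Allocation Problem with Choice Functions

Let $E$ be a set of at least two edges, with capacities $u>0$. We describe each side of the market by one function that combines the choices of all its agents, using the conditions of Alkan and Gale [1].

**Definition 3.** *A* choice function *is a map $H:[0,u]\to[0,u]$ with $H(y)\le y$ such that, whenever $y'\le y$:*

- *(P) Persistence: if $H(y')_e<y'_e$, then $H(y)_e\le H(y')_e$.*
- *(S) Size monotonicity: $|H(y')|\le|H(y)|$.*

*Its* rejection map *is $R_H(y)=y-H(y)$.*

**Observation 4.** *$R_H$ is monotone and nonexpansive. Moreover $H$ is* consistent: *if $H(y)\le y'\le y$, then $H(y')=H(y)$.*

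Monotonicity follows from (P). Nonexpansiveness then follows from (S) for comparable points, and in general by passing through $y\wedge y'$. For consistency, (P) gives $H(y')\ge H(y)$ and (S) gives equality.

An instance consists of a choice function $C$ for the jobs and a choice function $D$ for the machines. An assignment $x$ is *stable* if $x=C(b)=D(a)$ for some $a,b$ with $a\vee b=u$. That is, each edge is fully available to at least one side, and that side still takes only $x_e$.

Our main example is the following. Let $\rho$ be a monotone submodular function on subsets of $E$ with $\rho(\emptyset)=0$, and rank the edges as $e_1,e_2,\dots$. The *polymatroid choice* from $y$ raises $x_{e_1},x_{e_2},\dots$ in turn, as far as the constraints $x\le y$ and $x(S)\le\rho(S)$ permit. When each agent has its own polymatroid and ranking, we take their direct sum.

The jobs are *classical* if $\rho(S)$ is the total size of the jobs touched by $S$. Classical machines are defined in the same way from their capacities. If both sides are classical, we have the problem of [2, 5]. We assume that every job has an edge, so $n\le|E|$, and we do not require $u_{ij}\le\min(p_i,c_j)$.

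That polymatroid choices satisfy (P) and (S) is known [13, 20], and the monotonicity of minimizers used below is due to Topkis [19]. We include the short arguments.

**Lemma 4.** *A polymatroid choice $H$ is a choice function with integer slopes, and $R_H$ has a labeling of height $|E|^2$. Each coordinate of each piece of $R_H$ has a constant term of the form $\rho(S)-\rho(S')$.*

*Proof.* Let $E_k=\{e_1,\dots,e_k\}$. By a theorem of Edmonds [7], every maximal vector $x\le y$ in the polymatroid that is supported on $E_k$ has total $\min_{S\subseteq E_k}\bigl(\rho(S)+y(E_k\setminus S)\bigr)$. So this minimum equals $H(y)(E_k)$, which proves (S).

Put $f_y(S)=\rho(S)-y(S)$ and $m_k(y)=\min_{S\subseteq E_k}f_y(S)$. Then
$$R_H(y)_{e_k}=m_{k-1}(y)-m_k(y).$$
This gives the claims about slopes and constant terms. For $y'\le y$, submodularity gives
$$f_y(S\cup S')-f_y(S)\le f_{y'}(S')-f_{y'}(S\cap S')-(y-y')(S'\setminus S).\tag{2}$$

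To prove (P), suppose that $R_H(y')_{e_k}>0$. Let $S'$ attain $m_k(y')$, so that $e_k\in S'$, and let $S$ attain $m_{k-1}(y)$. Then (2) yields $R_H(y)_{e_k}\ge R_H(y')_{e_k}+(y-y')_{e_k}$, as required.

Finally, (2) shows that if $S$ attains $m_k(y)$ and $S'$ attains $m_k(y')$, then $S\cup S'$ attains $m_k(y)$. So there is a largest minimizer $S_k(y)$, and it grows with $y$. Put $\lambda(y)=\sum_k|S_k(y)|$. If $\lambda(y')=\lambda(y)$, then every $S_k$ is constant on $[y',y]$, and $R_H$ is affine there. $\square$

### 3.2 The Algorithm

The algorithm keeps an assignment $x$, initially zero, and marks each edge *open* or *closed*. Initially all edges are open. Define
$$(a_e,b_e)=\begin{cases}(x_e,u_e)&\text{if $e$ is open,}\\(u_e,x_e)&\text{if $e$ is closed.}\end{cases}$$
The vector $b$ is what the jobs may still choose from. The *deficit* of $e$ is $C(b)_e-x_e$, and only open edges can have positive deficit. While some deficit is positive, the algorithm performs the following iteration.

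1. Select any nonempty set $S$ of edges with positive deficit.
2. Propose along $S$: let $\hat x_e=C(b)_e$ for $e\in S$, and $\hat x_e=x_e$ otherwise.
3. Replace $x$ by $D(\hat x)$, and close every edge with $D(\hat x)_e<\hat x_e$.

Always selecting all such edges gives the procedure of Alkan and Gale [1].

To recover the algorithm of [5], let both sides be classical. The *list* of a job consists of its open edges with $x_e<u_e$. An edge that leaves a list never returns. Each iteration selects an unsaturated job with a nonempty list and lets $S$ consist of the best edge on that list. The job then offers all of its unassigned load, up to the capacity of that edge. We call this the *one-job rule*. The dummy machine of [5] can be included as an ordinary machine.

**Definition 4.** *A* round *is a block of consecutive iterations during which every edge that had positive deficit at the start of the block is proposed along or closed. The algorithm* stops within $t$ rounds *if it has stopped whenever $t$ disjoint rounds have been completed.*

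Put $r=u-b=a-x$, and define the monotone nonexpansive map
$$P(r)=u-R_C(u-r).$$
Since $P(r)=r+C(b)$, the vector of deficits is $P(r)-a$.

**Lemma 5.** *At all times $x\le C(b)$ and $x=D(a)$. Equivalently, $a\le P(r)$ and $r=R_D(a)$. An iteration raises $a$ to the vector $\hat a$ that equals $P(r)$ on $S$ and $a$ elsewhere, and then raises $a_e$ to $u_e$ on each newly closed edge. The new assignment is $D(\hat a)$.*

*Proof.* The description of the new value of $a$ follows from the definitions, and the invariants hold initially. Let primes denote values after an iteration.

We have $x'\le\hat x\le C(b)$ and $x'\le b'\le b$. For each $e$, either $C(b')_e=b'_e$, or (P) gives $C(b')_e\ge C(b)_e$. In both cases $C(b')_e\ge x'_e$.

The vector $\hat a$ equals $\hat x$ on open edges and $u$ on closed edges. On a closed edge, (P) applied to $a\le\hat a$ gives $D(\hat a)_e\le x_e$; this is trivial if $x_e=u_e$. Hence $D(\hat a)\le\hat x\le\hat a$, and consistency gives $D(\hat a)=D(\hat x)=x'$.

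The vector $a'$ exceeds $\hat a$ only on newly closed edges. There $D(\hat a)_e<\hat a_e$, so (P) gives $D(a')_e<\hat a_e$. Hence $D(a')\le\hat a\le a'$, and consistency gives $D(a')=x'$. $\square$

In particular, the final assignment is stable, and $a$ and $r$ never decrease.

Under the one-job rule the natural schedule is *round-robin*. It consists of *passes*, in each of which the jobs are visited one by one and each job proposes once if it can.

**Observation 5.** *All but at most $|E|$ passes are rounds.*

Indeed, consider a pass in which no edge leaves a list, and a job that has a deficit at its start. Let $e$ be the best edge on that job's list. If a later edge had a deficit, then $C(b)_e=u_e$. This remains true as $r$ grows, so the job's proposal would remove $e$ from the list. Thus $e$ is the job's only edge with a deficit, and the job proposes along it.

### 3.3 Termination of the GS Algorithm

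We begin with arbitrary proposal orders. We then compare rounds with the iteration (1) and deduce the two bounds.

#### 3.3.1 Arbitrary Orders

**Theorem 4.** *If the choice functions $C$ and $D$ have integer slopes, then the GS algorithm terminates after finitely many iterations, however the sets $S$ are selected. In particular, this holds for polymatroid choices with arbitrary real data.*

*Proof.* Each edge is closed at most once, so consider the iterations after the last closing. By Lemma 5, each of them strictly increases some coordinates of $a\in[0,u]$, and it sets them to the corresponding coordinates of $P(R_D(a))$. The map $P\circ R_D$ is monotone and has integer slopes. By Theorem 1 there are only finitely many such iterations. $\square$

#### 3.3.2 From Rounds to Monotone Iteration

Define increasing sequences by
$$r^0=0,\qquad a^t=P(r^t),\qquad r^{t+1}=R_D(a^t),\tag{3}$$
and let $a^*$ and $r^*$ be their limits. The algorithm can run ahead of (3), because closing an edge raises $a_e$ all the way to $u_e$. The next lemma shows that it never overshoots the limit.

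**Lemma 6.** *If $a^t=a^*$, then the GS algorithm stops within $t+1$ rounds.*

*Proof.* We first show by induction that $a\le a^*$ at all times. Put $b^*=u-r^*$ and $x^*=a^*-r^*$. From $a^*=P(r^*)$ and $r^*=R_D(a^*)$ we get $x^*=C(b^*)=D(a^*)$.

If $a\le a^*$, then $r\le r^*$, and so $\hat a\le P(r)\le a^*$. Let $e$ be newly closed. Then $D(\hat a)_e<\hat a_e$, and (P) for $D$ gives
$$x^*_e\le D(\hat a)_e<\hat a_e=\hat x_e\le C(b)_e .$$
Thus $C(b^*)_e<C(b)_e$ although $b^*\le b$. By (P) for $C$, this forces $x^*_e=b^*_e$, which means $a^*_e=u_e$. So the new value of $a$ is still at most $a^*$.

Next, suppose that a round begins with $r\ge r^j$. At its end we have $a_e\ge P(r^j)_e=a^j_e$ for every $e$, whether $e$ had no deficit, was proposed along, or was closed. Hence $r\ge r^{j+1}$ at that time. After $t+1$ rounds, therefore, $a^t\le a\le a^*$. If $a^t=a^*$, the deficit is $P(r^*)-a^*=0$. $\square$

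We write (3) in the form (1) in two ways, one for each kind of perturbation.

*Edge form.* For $w\in\mathbf R^E$ with $w\ge0$, let
$$C^w(b)=(b\wedge w)+C\bigl((b-w)\vee0\bigr).$$
Here the jobs may use the first $w_e$ units of each edge free of all constraints. For a polymatroid choice this amounts to replacing $\rho(S)$ by $\rho(S)+w(S)$. The map $C^w$ is a choice function: (S) is clear, and (P) holds because $C^w$ rejects on $e$ only when $b_e>w_e$ and $C$ rejects on $e$.

Let $\kappa(z)=(z\vee0)\wedge u$. Since $R_{C^w}(b)=R_C((b-w)\vee0)$, the counterpart of $P$ for $C^w$ is $r\mapsto P(\kappa(w+r))$. So for the instance $(C^w,D)$, the vectors $z^t=w+r^t$ follow (1) with
$$F=R_D\circ P\circ\kappa,\qquad d=|E|.$$
Taking $w=0$ gives the unperturbed instance.

*Quota form.* Let the jobs be classical, and let $E(i)$ be the set of edges at job $i$. For $z\in\mathbf R^n$, let $\Pi(z)$ be obtained by pouring $\max(z_i,0)$ units into the edges of $E(i)$ in order of preference, up to their capacities. The map $\Pi$ is monotone and nonexpansive.

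Suppose that $z_i=p_i+r(E(i))$ for all $i$ and that $0\le r\le\Pi(z)$. On $E(i)$, the vector $\Pi(z)-r$ equals $u-r$ on an initial segment, is at most $u-r$ on the next edge, and is zero afterwards. Its total is $\min\{p_i,(u-r)(E(i))\}$. It is therefore the greedy choice $C(u-r)$, and so $\Pi(z)=P(r)$.

Put $z^t_i=p_i+r^t(E(i))$. If $a^t=\Pi(z^t)$, then $r^{t+1}\le a^t\le\Pi(z^{t+1})$. By induction, $a^t=\Pi(z^t)$ for all $t$. So $z^t$ follows (1) with
$$w=p,\qquad F_i(z)=R_D(\Pi(z))(E(i)),\qquad d=n .$$

In both forms $F$ is monotone and nonexpansive, does not depend on $w$, and has $U=|u|$. Each of $\kappa$ and $\Pi$ has integer slopes and at most $3^{|E|}$ pieces. Each has a labeling of height $2|E|$, which counts the breakpoints passed. If $\lambda$ is a labeling of height $B$ for $R_C$, then $B-\lambda(u-r)$ is one for $P$. Finally, $a^t$ is a continuous function of $z^t$, so Lemma 6 gives the following.

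**Observation 6.** *In either form, the GS algorithm stops within $T+1$ rounds, in every proposal order.*

#### 3.3.3 Bounds on the Number of Rounds

**Theorem 5.** *The following hold for all real inputs.*

*(i) Let both sides be classical, and let $\delta$ be the least positive combination of the numbers $p_i,c_j,u_e$ with coefficients in $\{0,\pm1\}$. Then the GS algorithm stops within $|u|/\delta+(3|E|+1)n+1$ rounds.*

*(ii) Let both sides make polymatroid choices. Let $\delta$ be the least positive signed sum of at most $6|E|$ terms, each an edge capacity or a value of one of the two rank functions. Then the GS algorithm stops within $|u|/\delta+O(|E|^3)$ rounds.*

*Proof.* In each case we check the hypotheses of Theorem 2 and apply Observation 6.

(i) Use the quota form. For an edge $e$ at machine $j$, let $Y_e$ be the load offered to $j$ on $e$ and on all edges that $j$ prefers to $e$. The number of edges with $Y_e>c_j$ is a labeling for $R_D$. So $F$ has a labeling of height $3|E|$.

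In a piece of $R_D$, each machine either rejects nothing or has one critical edge $e$. In the latter case it rejects $Y_e-c_j$ on $e$, everything on worse edges, and nothing on better edges. So each offer appears in at most one coordinate of the piece, with coefficient $1$, and each $c_j$ appears in at most one, with coefficient $-1$.

In a piece of $\Pi$, each job fills some edges and offers $z_i$ minus their total capacity on at most one further edge. So each $u_e$ appears at most once with each sign. It follows that every $p(Z)+h(Z)$ is a combination of the input with coefficients in $\{0,\pm1\}$.

(ii) Use the edge form with $w=0$. By Lemma 4, $F$ has a labeling of height $2|E|^2+2|E|$. Take pieces $Ay+h'$ of $R_C$ and $A'y+h''$ of $R_D$. The constant term of a corresponding piece of $F$ is
$$h=A'(u-Au'-h')+h'',\qquad\text{where each }u'_e\in\{0,u_e\}.$$
The columns of $A$ and $A'$ are zero or unit vectors. Hence for each $Z$ there are sets $Z',Z''$ with
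$$h(Z)=u(Z')-u'(Z'')-h'(Z')+h''(Z).$$
By Lemma 4, this is a signed sum of at most $6|E|$ terms of the stated kind. $\square$

**Theorem 6.** *Let $u_e\le1$ for all $e$, and let $\phi\ge1$. Suppose that one of the following holds, with all other data fixed:*

- *the jobs are classical, and their sizes $p_i\ge0$ are independent with densities at most $\phi$; or*
- *the jobs use $C^w$, and the numbers $w_e\ge0$ are independent with densities at most $\phi$.*

*If the fixed choice functions ($D$ in the first case, $C$ and $D$ in the second) are polymatroid choices, then for every $t\ge1$ the GS algorithm stops within $t$ rounds in every proposal order, except with probability*
$$O\bigl(\phi\,|E|\log|E|\,/\,t\bigr).$$
*If instead they are any choice functions with integer slopes and at most $N$ pieces, the exceptional probability is $O\bigl(\phi\,|E|\,(|E|+\log N)/t\bigr)$.*

*Proof.* Use the quota form in the first case and the edge form in the second. Then $d\le|E|$ and $U\le|E|$, so $M\le2\phi|E|$. For polymatroid choices, $F$ has a labeling of height $O(|E|^2)$. In general, $F$ has at most $3^{|E|}N^2$ pieces. Theorem 3 and Observation 6 give the two bounds. $\square$

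By Observation 5, the first bound also holds for the number of round-robin passes when both sides are classical. The extra $|E|$ passes are absorbed because the bound is trivial for $t=O(|E|)$. A pass has at most $n$ proposals, so $O(n\phi|E|\log|E|)$ proposals suffice with probability $0.99$.

### 3.4 Slow Instances

Our examples are built from a version of the slow instance in [5]. The *gadget* has jobs $i,i'$, machines $j,j'$, and four edges of capacity 1. Job $i$ prefers $j$ and job $i'$ prefers $j'$. Machine $j$ prefers $i'$ and machine $j'$ prefers $i$. We call $(i,j')$ and $(i',j)$ the *cross edges*. Throughout this subsection we use the one-job rule.

**Lemma 7.** *Suppose that $p_i,p_{i'}\in[1,5/4]$, that $c_j,c_{j'}\ge1$, and that $\varepsilon=p_i+p_{i'}-c_j-c_{j'}>0$. Then in every order, one of the two jobs makes at least $1/(2\varepsilon)$ proposals.*

*Proof.* No load on a cross edge is ever rejected. Consider a proposal made while some machine, say $j'$, is not yet full. That machine has rejected nothing, so $i'$ has offered at most $1/4$ to $j$, counting this proposal. Then $j$ has rejected at most $1/4$ from $i$, and $i$ has offered at most $1/2$ to $j'$. Thus both cross edges carry at most $1/2$ up to and including the moment when both machines become full.

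From then on both machines stay full and the unassigned load is $\varepsilon$. So each later proposal has size at most $\varepsilon$. Some job ends unsaturated, and its cross edge must then carry 1. $\square$

Taking $p_i=c_j=c_{j'}=1$ and $p_{i'}=1+\delta$, with $\delta\le1/4$, shows that the dependence on $1/\delta$ in Theorem 5 cannot be avoided.

**Theorem 7.** *There are instances with classical jobs and machines, satisfying the hypotheses of Theorem 6, with the following properties.*

*(i) For every $\phi\ge4$ and every $|E|$ divisible by 4, there is an instance in which, for all $t\ge\phi$, round-robin needs more than $t$ passes with probability at least $\frac12\min\{1,\phi|E|/(32t)\}$.*

*(ii) For every even $n\ge6$, there is an instance with $n$ jobs, two machines and $\phi=8$ in which, with probability at least $1-2^{2-n/4}$, some order makes at least $2^{n/4}$ proposals.*

*Proof.* (i) Take $|E|/4$ disjoint gadgets. Let all job sizes be uniform on $[1,1+1/\phi]$, and let all machine capacities be $1+1/(2\phi)$. In each gadget, $\varepsilon$ has density $\phi(1-\phi|\varepsilon|)$ on $[-1/\phi,1/\phi]$. So $0<\varepsilon\le1/(4t)$ with probability at least $\phi/(8t)$. In that event Lemma 7 gives more than $t$ passes. The gadgets are independent, and $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

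(ii) Write $n=2k+4$. Take one gadget with job sizes uniform on $[9/8,5/4]$, with $c_{j'}=1$ and $c_j=1+(k+4)/8$. Add $k$ *small* jobs with sizes uniform on $[0,1/8]$ and $k+2$ *large* jobs with sizes uniform on $[1/8,1/4]$. Each new job has a single edge, of capacity $1/8$, to machine $j$. That machine prefers all the new jobs to $i$ and $i'$.

Condition on $\gamma=p_i+p_{i'}-2\in[1/4,1/2]$. As $X$ ranges over the nonempty sets of small jobs, the residues of $\gamma+p(X)$ modulo $1/8$ are uniform and pairwise independent. Indeed, of any two such sets, one contains a job that the other lacks. The expected number of residues in $(0,2^{-k/2}/8]$ is $(2^k-1)2^{-k/2}\ge2^{k/2-1}$. By Chebyshev's inequality, with probability at least $1-2^{1-k/2}=1-2^{2-n/4}$ some $X$ satisfies
$$\gamma+p(X)=q/8+\varepsilon,\qquad0<\varepsilon\le2^{-k/2}/8,$$
for an integer $q$. Necessarily $2\le q\le k+3$.

Let the jobs of $X$ and $k+4-q$ of the large jobs propose first. Each of these large jobs places exactly $1/8$. The remaining capacity of $j$ is then $1+\gamma-\varepsilon\ge1$, so the gadget is overloaded by exactly $\varepsilon$. Now select only $i$ and $i'$ for as long as possible. By Lemma 7 this takes at least $4\cdot2^{k/2}\ge2^{n/4}$ proposals. $\square$

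Part (i) shows that the bound of Theorem 6 for polymatroids and quotas is tight up to the factor $\log|E|$. It also shows that the expected number of passes can be infinite, so a tail bound is the appropriate statement. On the instances of part (ii), round-robin makes only $O(n^2\log n)$ proposals with probability $0.99$.

Finally, integer slopes cannot be replaced by rational slopes in Theorem 4. Equal treatment of tied agents is a known source of infinite runs [15], and a small change to the gadget exhibits it. Let $p_i=1$, $p_{i'}=5/4$, $c_{j'}=1$ and $c_j=2$. Add a job $i''$ of size 1 with a single edge, of capacity 1, to $j$. Machine $j$ accepts everything from $i'$, and it accepts load from $i$ and $i''$ up to the highest common level that fits. This level can only fall as offers grow, so the rule satisfies (P). It also satisfies (S), and it is piecewise linear with half-integer slopes.

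After each job has made its first proposal, $i'$ offers $1/4$ to $j$. The machine rejects $1/8$ from each of $i$ and $i''$. Job $i$ takes its share to $j'$, which displaces $1/8$ of $i'$. The offers of $i'$ to $j$ are therefore $1/4,1/8,1/16,\dots$, and the algorithm never stops.
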